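# Limits of Crystallization Learning: A Polylogarithmic Depth Threshold and an Oracle Lower Bound for Bounded Positive Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Crystallization learning fits a local linear model to the vertices of all Delaunay simplices within topological distance $L$ of the one containing the target point. Its asymptotic theory is stated for feature densities that are bounded and strictly positive, without any continuity assumption. We study how far this theory can be improved, in fixed dimension $d\ge2$ and at a target drawn from the feature density. The crystal shrinks to the target for every such density if and only if $L=O\{(\log n)^{d/(d-1)}\}$. For any other sequence of depths, there is a density under which the crystal contains almost the whole sample along a subsequence of sample sizes, and the estimator is not consistent over the class. Tuning the depth does not restore a polynomial rate. We construct one density such that, for almost every cubic regression function and with normal errors, all depths simultaneously have error at least $\exp\{-C(\log n\log\log n)^{1/2}\}$ with probability tending to one along a subsequence. Nearest neighbor regression converges at a polynomial rate on the same data.

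**Keywords:** Crystallization, Delaunay triangulation, Lower bound, Nonparametric regression, Quasihyperbolic distance.

## 1. Introduction

A local regression method has to decide which observations are neighbors of a target point. Let $x_1,\dots,x_n$ be i.i.d. with density $f$ on $\mathbb R^d$, where $d\ge2$ is fixed, and let
$$y_i=\mu(x_i)+\epsilon_i,\qquad i=1,\dots,n.\tag{1}$$
The errors are i.i.d., independent of the features, and have mean zero and finite variance. We evaluate estimators at an independent target $Z\sim f$. The class of bounded, strictly positive densities on $\mathbb R^d$ is denoted by $\mathcal F$.

Euclidean neighborhoods require very little of $f$. The $k$-nearest neighbor ($k$-NN) estimator is universally consistent when $k\to\infty$ and $k/n\to0$ (Stone, 1977). At each Lebesgue point of $f\in\mathcal F$, the $k$th neighbor lies at distance $O_p\{(k/n)^{1/d}\}$. Hence the single choice $k\asymp n^{2/(d+2)}$ gives an error of $O_p(n^{-1/(d+2)})$ at $Z$ for every $f\in\mathcal F$ and every differentiable $\mu$.

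To adapt better to irregular designs, Gu and Yin (2021, 2025) select neighbors by growing a crystal of Delaunay simplices for $L$ steps. This extends the Delaunay learner of Liu and Yin (2020), which uses the simplex containing the target. For $f\in\mathcal F$, Theorem 2 of Gu and Yin (2025) states that the crystal has radius $O_p(n^{-\rho/d})$ for all $\rho<1$, without quantifying the dependence on $L$. Their Theorem 3 asserts consistency whenever $L\to\infty$. Some upper bound on $L$ is clearly needed. If each step advanced by one typical spacing $n^{-1/d}$, the bound would be $L=o(n^{1/d})$, and a suitable polynomial depth would give a polynomial rate.

Earlier results encourage this expectation. For homogeneous planar samples, distances in the triangulation are comparable to rescaled Euclidean distances; see Bose and Devroye (2007) and Pimentel (2011). For an arbitrary density, the Voronoi cell at almost every point behaves asymptotically as it does for a uniform sample (Devroye et al., 2017; Gibbs and Chen, 2020). However, these results concern either a regular design or a single cell. We show that the expectation fails for growing crystals over $\mathcal F$.

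We obtain three results. (i) The crystal is local for every $f\in\mathcal F$ exactly when $L=O\{(\log n)^{d/(d-1)}\}$. (ii) This condition is necessary for consistency over $\mathcal F$. Together with $L\to\infty$, it is necessary and sufficient when the vertex multiplicities are dropped from the weights. (iii) For one fixed $f\in\mathcal F$, normal errors and almost every cubic $\mu$, even an oracle choice of $L$ has error at least $n^{-o(1)}$ along a subsequence.

The exponent $d/(d-1)$ has a precedent in geometric function theory, where slow growth of the quasihyperbolic distance forces the boundary of a domain to be small (Smith and Stegenga, 1991; Jones and Makarov, 1995; Koskela and Rohde, 1997). The same exponent is critical for the logarithmic growth conditions of Nieminen (2006). From this literature we borrow the idea of summing the contributions of holes over scales with a Marcinkiewicz-type integral. From mesh generation we borrow the use of a Lipschitz spacing function (Ruppert, 1995). Our proofs do not invoke the theorems of these papers.

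Section 2 defines the estimator and Section 3 constructs the unfavorable densities. Section 4 states the main results, and Section 5 discusses what remains open. The proofs are in Appendices A–E.

## 2. Crystallization Learning

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences. We write $|\cdot|$ for the Lebesgue measure of a set, $\#$ for cardinality, $B(x,r)$ for a Euclidean ball and $\varphi$ for the standard normal density on $\mathbb R^d$.

### 2.1 Delaunay Crystals

The set $\mathbb X=\{x_1,\dots,x_n\}$ is almost surely in general position. Its Delaunay triangulation $\mathcal{DT}(\mathbb X)$ consists of the closed $d$-simplices with vertices in $\mathbb X$ whose open circumballs contain no point of $\mathbb X$. These simplices tile the convex hull $\mathcal H(\mathbb X)$.

Two simplices are neighbors if they share a facet. A *chain* is a sequence of successive neighbors, and the *topological distance* between two simplices is the least number of steps in a chain joining them.

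For $z\in\mathcal H(\mathbb X)$, let $\mathcal S(z)$ be a simplex containing $z$. The *crystal* $\mathcal N_L(z)$ is the set of simplices within topological distance $L$ of $\mathcal S(z)$. Its vertex set is $\mathbb V_{z,L}$, and its radius is
$$T_L(z)=\max\{\|x-z\|:x\in\mathbb V_{z,L}\}.$$
Outside the hull, we take $\mathbb V_{z,L}=\varnothing$ and $T_L(z)=\infty$, and set the estimate to zero. For $f\in\mathcal F$ we have $P\{Z\in\mathcal H(\mathbb X)\}\to1$, since every open orthant with apex $Z$ is eventually occupied.

We repeatedly use the following *connectivity property*: any two simplices meeting a path $\gamma\subset\mathcal H(\mathbb X)$ are joined by a chain of simplices meeting $\gamma$. For two simplices containing the same point of $\gamma$, follow a generic segment between their interiors in a small neighborhood of that point. The general case follows because $\gamma$ is connected.

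### 2.2 Estimation with Weighted Least Squares

The estimate $\hat\mu_L(z)$ is the value at $z$ of the affine least squares fit on $\mathbb V_{z,L}$ with weights
$$w_i=\nu_i\exp\Big(-\frac{\|x_i-z\|^2}{m}\Big),\qquad m=\frac1{\#\mathbb V_{z,L}}\sum_{x\in\mathbb V_{z,L}}\|x-z\|^2.\tag{2}$$
In the *original version* of Gu and Yin (2025), $\nu_i$ is the number of simplices of $\mathcal N_L(z)$ having $x_i$ as a vertex. We also consider the *plain version*, in which $\nu_i=1$.

Put $\tilde x=(1,x^{\mathsf T})^{\mathsf T}$ and $M=\sum_iw_i\tilde x_i\tilde x_i^{\mathsf T}$, with sums taken over $\mathbb V_{z,L}$. Then
$$\hat\mu_L(z)=\sum_i\ell_iy_i,\qquad \ell_i=w_ip(x_i),\qquad p(x)=\tilde z^{\mathsf T}M^{-1}\tilde x.\tag{3}$$
The fit reproduces affine functions, including $1$ and $p$. Therefore
$$\sum_i\ell_i=1,\qquad \sum_iw_ip(x_i)^2=p(z),\qquad \sum_i\ell_i^2\ge\frac1{\#\mathbb V_{z,L}}.\tag{4}$$

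## 3. Feature Densities with Sparse Channels

A crystal grows quickly where the data are sparse. We therefore lower the density along a network of channels that has small volume but is easy to reach from every point.

### 3.1 The Channel Network

Fix an integer $R\ge2$, and let $Q_R=[-R,R]^d$ and $J=\lceil\log_2n\rceil$. The parameters $\kappa,\alpha,A$ may depend on $n$ and satisfy
$$\kappa\ge J^{-2},\qquad J\kappa^{d-1}\to0,\qquad 0\le\alpha\le1,\qquad 1\le A\le(\log n)^2.\tag{5}$$
All assertions about the construction are for sufficiently large $n$.

Let $G_j$ be the union of the edges of the grid $2^{-j}\mathbb Z^d$ and the complement of $(-R,R)^d$. Define
$$\delta(x)=\max\Big[\kappa2^{-J},\ \max_{0\le j\le J}\{\kappa2^{-j}-\operatorname{dist}(x,G_j)\}\Big],\qquad \Omega=\{x\in Q_R:\delta(x)>\kappa2^{-J}\}.\tag{6}$$
The function $\delta$ is 1-Lipschitz. Its maximum $\kappa$ is attained at the origin and everywhere outside $(-R,R)^d$.

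**Lemma 1** *We have $|\Omega|\le CR^d(J\kappa^{d-1}+\kappa)\to0$. Every $x\in Q_R$ is joined to the origin by a polygonal path $\gamma_x\subset Q_R$ on which $\delta\ge\delta(x)$ and for which*
$$\int_{\gamma_x}\frac{ds}{\delta}\le\frac{C(J+R)}\kappa.$$

The volume is small once $\kappa$ is slightly below $J^{-1/(d-1)}$ in order. The cost of travel is then slightly above $J^{d/(d-1)}$.

### 3.2 Thinning a Density along the Network

Call $(\psi,R)$ *admissible* if $\psi$ is locally Lipschitz, $0<\psi\le\varphi$ and $\int_{Q_R}\psi>1/2$. For such a pair, put
$$\psi_n=\min\{\psi,\ An^{-1}\delta^{-d(1+\alpha)}\},\qquad g_n=\psi_n\Big/\int\psi_n.\tag{7}$$
On $Q_R\setminus\Omega$ we have $\delta\le1/n$ and hence $\psi_n=\psi$. Thus $\int\psi_n>1/2$ and $g_n\le2\varphi$.

To describe the spacing of a sample from $g_n$, define on $Q_{R+2}$
$$b=\{A/(n\psi)\}^{1/\{d(1+\alpha)\}},\qquad \bar\delta=\max(\delta,b),\qquad h=\bar\delta^{1+\alpha}.$$
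For large $n$, the function $b$ is 1-Lipschitz and smaller than $\kappa$ on $Q_{R+2}$. We extend $\bar\delta$ by the value $\kappa$ to the rest of $\mathbb R^d$, and extend $h$ accordingly. Both functions are 1-Lipschitz, since $(1+\alpha)\kappa^\alpha\le1$. Moreover,
$$n^{-1/d}\le h\le\kappa,\qquad ng_n\le2Ah^{-d}\ \text{ on }\mathbb R^d,\qquad ng_n\ge Ah^{-d}\ \text{ on }Q_{R+2}.\tag{8}$$
Using (8) inside $B(0,\log n)$ and $g_n\le2\varphi$ outside it gives
$$n\int_{\mathbb R^d\setminus Q_R}g_n\le(\log n)^C.\tag{9}$$

The next lemma turns these $n$-dependent designs into one fixed density. A subscript on $E$ or $P$ indicates the common density of $x_1,\dots,x_n,Z$.

**Lemma 2** *Let (5) hold along an infinite set $\mathbb I$ of sample sizes, and let $U_n\in[0,1]$ be measurable functions of $(x_1,\dots,x_n,Z)$. Suppose that $\limsup_{n\in\mathbb I}E_{g_n}U_n\le u$ for every admissible pair. Then, for every $\varepsilon\in(0,1)$, there are $f\in\mathcal F$ with $\int|f-\varphi|\le\varepsilon$ and $n_1<n_2<\cdots$ in $\mathbb I$ such that $E_fU_{n_k}\le u+2^{-k}$ for all $k$.*

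## 4. Asymptotic Theory

We begin with a deterministic inequality, which limits how many targets can have a fast-growing crystal in any point configuration. Write $D(y)=\operatorname{dist}(y,\mathbb X)$.

**Lemma 3** *Let $\mathbb X$ be a finite set in general position, let $K$ be a bounded Borel set, and let $K^+$ be its closed 1-neighborhood. Suppose that $0<r_0<r_1\le1$ and $\Lambda=\log(r_1/r_0)\le L+1$. With $\theta=\Lambda/\{12(L+1)\}$,*
$$\big|\{z\in K\cap\mathcal H(\mathbb X):D(z)\le r_0,\ T_L(z)>r_1\}\big|\le C\,\frac{(L+1)^{d-1}}{\Lambda^d}\,\big|\{y\in K^+:D(y)\ge\theta r_0/2\}\big|.$$

When $\Lambda$ is of order $\log n$, the factor on the right stays bounded exactly when
$$L_n=O\{(\log n)^{d/(d-1)}\}.\tag{10}$$
In what follows, $L_n$ is a deterministic sequence of nonnegative integers.

**Theorem 1** *Let $d\ge2$.*

*(a) If (10) holds, then $P\{T_{L_n}(Z)>n^{-\rho/d}\}\to0$ and $\#\mathbb V_{Z,L_n}=O_p(n^{1-\rho})$ for every $f\in\mathcal F$ and every $\rho\in(0,1)$.*

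*(b) If (10) fails, there is $f\in\mathcal F$ such that, along a subsequence, $\#\mathbb V_{Z,L_n}/n\to1$ and $T_{L_n}(Z)\to\infty$ in probability.*

Thus, at a random target, the radius bound of Gu and Yin (2025) extends to depth (10) and no further. In the plane, a crystal of depth $O(\log^2n)$ has $n^{o(1)}$ vertices for every $f\in\mathcal F$. One of depth $\log^2n\,\log\log n$ can have $n-o(n)$.

Say that a version of the estimator is *consistent over $\mathcal F$* if $\hat\mu_{L_n}(Z)-\mu(Z)\to0$ in probability for all $f\in\mathcal F$, all differentiable $\mu$ and all error laws allowed in (1).

**Theorem 2** *Let $d\ge2$.*

*(a) If (10) fails, then for either version there are $f\in\mathcal F$ and a smooth, compactly supported $\mu$ such that, with standard normal errors,*
$$\limsup_{n\to\infty}P\{|\hat\mu_{L_n}(Z)-\mu(Z)|\ge1/2\}>0.$$

*(b) If (10) holds and $L_n\to\infty$, then for either version the conditional bias $\sum_i\ell_i\mu(x_i)-\mu(Z)$ tends to zero in probability, for every $f\in\mathcal F$ and every differentiable $\mu$.*

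*(c) The plain version is consistent over $\mathcal F$ if and only if $L_n\to\infty$ and (10) holds.*

Mean square convergence at almost every target would imply convergence in probability at $Z$. Part (a) therefore shows that Theorem 3 of Gu and Yin (2025) fails on a set of targets of positive measure, already for $L_n=\lceil\log^3n\rceil$. It also shows that consistency over $\mathcal F$ has a price even at a normal design.

**Corollary 1** *Suppose that $L_n$ makes either version consistent over $\mathcal F$. Then, for that version and with standard normal errors, $n^\beta|\hat\mu_{L_n}(Z)-\mu(Z)|\to\infty$ in probability for every $f\in\mathcal F$, every $\mu$ and every $\beta>0$.*

One may hope to avoid this conclusion by selecting $L$ from the data. Our last theorem rules out a polynomial rate over $\mathcal F$ for every selection rule.

**Theorem 3** *Let $d\ge2$, let the errors be standard normal, and consider either version. There are a constant $C$ depending only on $d$, a density $f\in\mathcal F$ and a subsequence of sample sizes such that, for Lebesgue almost every polynomial $\mu$ of degree at most three,*
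$$P\Big[\min_{L\ge0}|\hat\mu_L(Z)-\mu(Z)|\ge\exp\big\{-C\sqrt{\log n\,\log\log n}\big\}\Big]\to1$$
*along that subsequence. The density can be chosen arbitrarily close to $\varphi$ in $L^1$.*

The minimum is inside the probability, so the depth may depend on the features, the responses, the target and $\mu$ itself. In particular, the theorem covers the cross-validation rule of Gu and Yin (2025). The proof shows that, at every depth, either the crystal has only $n^{o(1)}$ vertices or its bias on cubic polynomials is at least $n^{-o(1)}$.

## 5. Conclusions

Over bounded positive densities, topological distance in the Delaunay triangulation is a reliable measure of locality only up to order $(\log n)^{d/(d-1)}$. A change of arbitrarily small mass in the normal design can remove every polynomial rate, however the depth is tuned, while $k$-NN keeps its rate. A polynomial guarantee for crystallization learning thus needs a stronger assumption on the density or a change to the method.

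Our examples exploit the absence of a local lower bound on $f$, and they say nothing about a fixed continuous positive density. For a fixed density, the counterexamples hold along subsequences. We have not determined whether (10) and $L_n\to\infty$ also control the variance of the original version, in which a vertex of high degree could carry much of the weight. We do not claim that the subpolynomial function in Theorem 3 is optimal, and we do not treat the stochastic or hierarchical variants.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** The cube $Q_R$ contains at most $CR^d2^{jd}$ grid edges of level $j$. The $\kappa2^{-j}$-neighborhood of each has volume at most $C\kappa^{d-1}2^{-jd}$. Summing over $j$ and adding the $\kappa$-neighborhood of $\partial Q_R$ bounds $|\Omega|$.

Fix $x\in Q_R$. If $x\in\Omega$, let $j$ attain the inner maximum in (6); otherwise let $j=J$. In both cases $\delta(x)\le\kappa2^{-j}$. First move straight to a nearest point of $G_j$, which lies in $Q_R$. If $x\in\Omega$, then $\delta\ge\delta(x)+s$ after distance $s$, so this segment contributes at most $J\log2$ to the integral. If $x\notin\Omega$, the segment has length at most $\sqrt d\,2^{-J}$ and contributes at most $\sqrt d/\kappa$.

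Next move within $G_j\cap Q_R$ to a node of $2^{-j}\mathbb Z^d$, by a path of length at most $d2^{-j}$. For $i=j,\dots,1$, follow at most $d$ edges of level $i$ in $Q_R$ to a node of level $i-1$. On $G_i$ we have $\delta\ge\kappa2^{-i}\ge\delta(x)$, so each of these moves contributes at most $d/\kappa$. Finally, at most $dR$ edges of level zero lead to the origin. ∎

**Lemma 2.** Start with $\psi^{(0)}=\varphi$ and $n_0=1$. At stage $k$, put $e_k=\varepsilon8^{-k}/(n_{k-1}+1)$. Choose $R_k\ge k+1$ such that $\varphi$ has mass at most $e_k/2$ outside $Q_{R_k}$. Apply (7) to $(\psi^{(k-1)},R_k)$, with $n_k\in\mathbb I$, $n_k>n_{k-1}$, so large that the corresponding set $\Omega_k$ and density $g_{n_k}$ satisfy
$$|\Omega_k|\le e_k/2,\qquad E_{g_{n_k}}U_{n_k}\le u+2^{-k-1}.$$
Let $\psi^{(k)}$ be the resulting function $\psi_{n_k}$, which is positive and locally Lipschitz. Stage $k$ removes mass at most $e_k$, and $\sum_ke_k\le\varepsilon/14$. Hence every pair used is admissible.

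The functions $\psi^{(k)}$ decrease to a limit $\psi^{(\infty)}$. By the Borel–Cantelli lemma, almost every point is affected by only finitely many stages. Thus $\psi^{(\infty)}>0$ almost everywhere. Redefine it to equal $\varphi$ on its zero set, and normalize it to obtain $f\in\mathcal F$. Then $\int|f-\varphi|\le2\sum_ke_k\le\varepsilon$.

The mass removed after stage $k$ is at most $8^{-k}/\{7(n_k+1)\}$. The total variation distance between $f$ and $g_{n_k}$ is at most twice this amount. The distance between their $(n_k+1)$-fold products is therefore at most $2^{-k-1}$, which proves the claim. ∎

## Appendix B. Proof of Lemma 3

Let $z$ belong to the set on the left. A chain of at most $L+1$ simplices joins $z$ to a point at distance greater than $r_1$. Let their circumballs be $B(o_i,t_i)$, and put $s_i=\|o_i-z\|$. The intervals $[s_i-t_i,s_i+t_i]$ cover $[0,r_1]$. Let $\mathcal P$ be the set of their endpoints, so that $\#\mathcal P\le2(L+1)$.

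Suppose that $r>0$ lies in the $i$th interval. The point $y$ at distance $r$ from $z$ on a ray through $o_i$ satisfies $D(y)\ge t_i-|r-s_i|$, because the circumball is empty. Hence
$$D^*(r):=\max_{\|y-z\|=r}D(y)\ge\operatorname{dist}(r,\mathcal P),\qquad 0<r\le r_1.$$
Call $r\in[r_0,r_1]$ *good* if $D^*(r)\ge\theta r$. For each $e\in\mathcal P$, the set $\{r>0:|r-e|<\theta r\}$ has $dr/r$-measure at most $\log\{(1+\theta)/(1-\theta)\}\le3\theta$. The good radii therefore have $dr/r$-measure at least $\Lambda-6(L+1)\theta=\Lambda/2$.

For a good $r$, we also have $D^*(r)\le D(z)+r\le2r$. On the sphere $\|y-z\|=r$, consider the cap of points within $D^*(r)/2$ of a maximizer of $D$. Its surface measure is at least $cD^*(r)^{d-1}$, and on it $\theta r/2\le D\le3D^*(r)/2$. Polar coordinates give
$$\Phi(z):=\int_{r_0\le\|y-z\|\le r_1}\frac{1\{D(y)\ge\theta\|y-z\|/2\}}{\|y-z\|\,D(y)^{d-1}}\,dy\ \ge\ c\Lambda.$$

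For a fixed $y$ with $D(y)>0$, since $d\ge2$,
$$D(y)^{1-d}\int_{\|z-y\|\le2D(y)/\theta}\frac{dz}{\|z-y\|}=C\theta^{1-d}.$$
By Fubini's theorem, $\int_K\Phi\le C\theta^{1-d}|\{y\in K^+:D(y)\ge\theta r_0/2\}|$. Dividing by $c\Lambda$ proves the lemma. ∎

## Appendix C. Proof of Theorem 1

**Part (a).** By monotonicity in $L$, we may take $L_n=\lceil a(\log n)^{d/(d-1)}\rceil$ for a constant $a>0$. Choose $\rho'\in(\rho,1)$, and apply Lemma 3 to a fixed cube $K$ with $r_0=n^{-\rho'/d}$ and $r_1=n^{-\rho/d}$. The factor $(L_n+1)^{d-1}/\Lambda^d$ is bounded, and $n(\theta r_0)^d\to\infty$.

At each Lebesgue point $y$ of $f$, for large $n$,
$$P\{D(y)\ge\theta r_0/2\}\le\exp\{-cnf(y)(\theta r_0)^d\}\to0.$$
By dominated convergence, the expectation of the right side in Lemma 3 tends to zero. The same argument gives $P\{D(Z)>r_0\}\to0$. Since $f$ is bounded, $P\{Z\in K,\ T_{L_n}(Z)>r_1\}\to0$. Letting $K$ increase proves the radius bound. The bound on the number of vertices follows because $B(Z,r_1)$ contains $O(n^{1-\rho})$ feature points in expectation.

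**A counting estimate.** For part (b), take $\alpha=0$ and let $A$ be a sufficiently large constant depending on $d$. Fix an admissible pair. Call a simplex *small* if its circumradius is less than $1/2$. For $x\in Q_R$, let $W(x)$ be the number of small Delaunay simplices meeting the closed ball $B(x,h(x)/2)$, in a sample of size $n$ or $n-1$ from $g_n$. We claim that
$$E\,W(x)\le C.\tag{11}$$

Let $B\subset Q_{R+2}$ be a closed ball of radius $r$, and let $u\in B$. The balls $u+(t/r)(B-u)$, $0<t\le r$, are nested and have radius $t$. On each of them $h\le h(u)+2t$. Hence, if $r\ge h(u)$,
$$\int_Bh^{-d}\ge c\int_{h(u)}^r\frac{dt}t=c\log\frac r{h(u)}.$$
By (8) and the choice of $A$, the probability that at least $n/2$ prescribed observations all miss $B$ is at most $\min\{1,h(u)/r\}^{d(d+1)+1}$. This holds for every $u\in B$. For arbitrary $u,v_0,\dots,v_d\in B$, the probability is therefore at most
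$$\frac{h(u)}r\prod_{i=0}^d\Big\{\frac{h(v_i)}r\Big\}^d.\tag{12}$$

The expectation in (11) is bounded by an integral over vertex tuples $(v_0,\dots,v_d)$. The integrand is $\prod_i2Ah(v_i)^{-d}$ times the probability that the other observations miss the circumball. All relevant circumballs lie in $Q_{R+2}$.

If the circumradius satisfies $r\le h(x)/8$, the vertices lie within $3h(x)/4$ of $x$, where $h\ge h(x)/4$. These tuples contribute at most $C$.

If $2^{j-1}<8r/h(x)\le2^j$ with $j\ge1$, apply (12) with a point $u$ of the simplex in $B(x,h(x)/2)$. The integrand is at most $C2^{-j}\{2^jh(x)\}^{-d(d+1)}$, and all vertices lie in $B(x,2^jh(x))$. These tuples contribute at most $C2^{-j}$. Summing over $j$ proves (11).

**Part (b).** There is an infinite set $\mathbb I$ along which $\omega_n=\min\{J,L_nJ^{-d/(d-1)}\}\to\infty$. Take $\kappa=J^{-1/(d-1)}\omega_n^{-1/2}$. Then (5) holds and $J/\kappa=o(L_n)$ along $\mathbb I$.

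Let $\mathcal E$ be the event that every open ball of radius $1/2$ in $Q_{R+2}$ contains one of $x_2,\dots,x_n$. Each such ball contains a member of a fixed finite family of balls of radius $1/4$, and $ng_n\ge\kappa^{-d}\to\infty$ on $Q_{R+2}$. Thus $P_{g_n}(\mathcal E)\to1$. On $\mathcal E$, the hull contains $Q_R$. Also, every simplex of $\mathcal{DT}(\mathbb X)$ or $\mathcal{DT}(\mathbb X\setminus\{x_1\})$ that meets $Q_R$ is small.

By (9), both $Z$ and $x_1$ lie in $Q_R$ with probability tending to one. Condition on them and put $\gamma=\gamma_Z\cup\gamma_{x_1}$. An arc of length $h(x)/2$ starting at $x$ contributes at least $1/3$ to $\int ds/h$. Since $h\ge\delta$, Lemma 1 shows that $\gamma$ is covered by at most $C(J+R)/\kappa$ balls $B(x,h(x)/2)$ with $x\in Q_R$. By (11), the number $W_\gamma$ of small simplices of $\mathcal{DT}(\mathbb X\setminus\{x_1\})$ meeting $\gamma$ has conditional expectation $o(L_n)$, uniformly in $Z$ and $x_1$.

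On $\mathcal E$, consider the simplices of $\mathcal{DT}(\mathbb X)$ meeting $\gamma$. By the connectivity property, they contain a chain from $\mathcal S(Z)$ to a simplex with vertex $x_1$. In a shortest such chain, all members but the last also belong to $\mathcal{DT}(\mathbb X\setminus\{x_1\})$. The chain therefore has at most $W_\gamma$ steps. By exchangeability and Markov's inequality,
$$E_{g_n}\big(1-\#\mathbb V_{Z,L_n}/n\big)=P_{g_n}(x_1\notin\mathbb V_{Z,L_n})\to0\quad\text{along }\mathbb I.\tag{13}$$

Lemma 2 with $u=0$ now gives $f\in\mathcal F$ for which $\#\mathbb V_{Z,L_n}/n\to1$ in probability along a subsequence. Every ball has $f$-probability less than one, so $T_{L_n}(Z)\to\infty$ in probability along the same subsequence. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

**Part (a).** Use the densities $g_n$ and the set $\mathbb I$ of Appendix C. Since $g_n\le2\varphi$, there are constants $c_0,C_0$ depending only on $d$ such that each of the following sets has probability at most $1/10$:

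- the complement of $B(0,C_0)$;
- any ball of radius $c_0$;
- any slab $\{x:|v^{\mathsf T}\tilde x|\le c_0\}$ with $\|v\|=1$.

By the distribution-free uniform law of large numbers for balls and slabs (Vapnik and Chervonenkis, 1971), with probability tending to one each of these sets contains at most $n/8$ feature points. By (13), we may also assume that $\#\mathbb V_{Z,L_n}\ge3n/4$.

Suppose that $\|Z\|\le1$. Then $m\ge c_0^2/2$, so every vertex in $B(0,C_0)$ has weight at least $c$. For each unit vector $v$, at least $n/2$ of these vertices satisfy $|v^{\mathsf T}\tilde x_i|>c_0$. The least eigenvalue of $M$ is thus at least $cn$, and (3) gives
$$|\ell_i|\le C\nu_i/n\qquad\text{whenever }\|x_i\|\le1.$$

Fix $a\in(0,1/3)$. Let $\mu$ be smooth, with values in $[0,1]$, equal to one on $B(0,a)$ and zero outside $B(0,2a)$. Let $W$ be the number of small simplices with a vertex in $B(0,2a)$. On $\mathcal E$ and the events above, $|\sum_i\ell_i\mu(x_i)|\le CW/n$.

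A small simplex with vertex $v$ is counted by $W(x)$ whenever $\|x-v\|\le h(v)/3$, and $\int h^{-d}\ge c$ over this ball. By (8) and (11),
$$EW\le C\int_{B(0,3a)}EW(x)\,h(x)^{-d}dx\le Cn\int_{B(0,3a)}g_n\le Cna^d.$$
Let $U_n$ be the indicator that $\|Z\|<a$ and $|\sum_i\ell_i\mu(x_i)|>1/2$. Since $W$ is independent of $Z$, Markov's inequality gives $\limsup_{n\in\mathbb I}E_{g_n}U_n\le Ca^{2d}$ for every admissible pair.

Choose $a$ so small that $Ca^{2d}\le\varepsilon:=\frac14\int_{B(0,a)}\varphi$, and apply Lemma 2 with $u=\varepsilon$. Then $P_f(\|Z\|<a)\ge3\varepsilon$. At sample size $n_k$, the conditional bias is therefore at least $1/2$ in absolute value with probability at least $2\varepsilon-2^{-k}$. The noise term is conditionally symmetric, so the error is at least $1/2$ in absolute value with at least half that probability.

**Part (b).** We first show that $p(z)\to0$ in probability at each Lebesgue point $z$ of $f$. Put $\xi=n^{-1/d}$ and fix $s\ge t>0$.

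Suppose that a Delaunay simplex meets $B(z,t\xi)$ and has circumradius at least $s\xi$. Then $B(z,3s\xi)$ contains an empty ball of radius $s\xi$, and hence one of $C$ prescribed balls of radius $s\xi/2$ is empty. The limit superior of the probability of this event is at most $C\exp\{-cf(z)s^d\}$. Otherwise, every simplex meeting $B(z,t\xi)$ has its vertices among the $O_p(1)$ points of $B(z,3s\xi)$.

As $s$ is arbitrary, only $O_p(1)$ simplices meet $B(z,t\xi)$. The connectivity property and $L_n\to\infty$ imply that
$$P\{\mathbb X\cap B(z,t\xi)\subset\mathbb V_{z,L_n}\}\to1\quad\text{for every }t.$$
In particular, $\#\mathbb V_{z,L_n}\to\infty$ in probability. Each fixed ball $B(z,t\xi)$ holds only $O_p(1)$ points, so $m/\xi^2\to\infty$ in probability as well.

Fix an integer $k$. For large $t$, with limiting probability arbitrarily close to one, each open orthant with apex $z$ contains $k$ points of $\mathbb X\cap B(z,t\xi)$. With probability tending to one, all points of that ball are vertices with $w_i\ge1/e$. Form $k$ disjoint groups, each having one point in every orthant. Each group contains $z$ in its convex hull. Averaging the convex coefficients gives $\lambda_i\in[0,1/k]$ with $\sum_i\lambda_i\tilde x_i=\tilde z$. By the Cauchy–Schwarz inequality and (4),
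$$p(z)^2=\Big\{\sum_i\lambda_ip(x_i)\Big\}^2\le\Big(\sum_i\frac{\lambda_i^2}{w_i}\Big)p(z)\le\frac ek\,p(z).$$
Thus $p(z)\to0$ in probability. By dominated convergence, the same holds at the random target $Z$.

Now $w_i\le\nu_i\le(\#\mathbb V_{Z,L_n})^d$. Theorem 1(a) and (4) give
$$\sum_i|\ell_i|\le\Big\{p(Z)\sum_iw_i\Big\}^{1/2}=O_p\big(n^{(1-\rho)(d+1)/2}\big).$$
Differentiability and Theorem 1(a) give $\max_i|\mu(x_i)-\mu(Z)|=O_p(n^{-\rho/d})$, where the maximum is over the vertices. Since $\sum_i\ell_i=1$, the absolute bias is at most the product of these two quantities. It tends to zero when $\rho$ is close enough to one.

**Part (c).** In the plain version $w_i\le1$, so $\sum_i\ell_i^2\le p(Z)$. Under the hypotheses of (b), the conditional variance and bias both tend to zero in probability, which proves sufficiency. Condition (10) is necessary by (a). If $L_n$ is bounded along a subsequence, so is $\#\mathbb V_{Z,L_n}$. With normal errors, (4) then shows that the error is conditionally normal with variance bounded away from zero. ∎

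**Corollary 1.** By Theorem 2(a), condition (10) holds. On the event $Z\in\mathcal H(\mathbb X)$, the error is conditionally normal with variance at least $1/\#\mathbb V_{Z,L_n}$. For each $t>0$, its conditional probability of lying in $[-tn^{-\beta},tn^{-\beta}]$ is at most $tn^{-\beta}(\#\mathbb V_{Z,L_n})^{1/2}$. This tends to zero in probability by Theorem 1(a) with $1-\rho<2\beta$. ∎

## Appendix E. Proof of Theorem 3

Take
$$A=(\log n)^2,\qquad \kappa=J^{-2},\qquad \alpha=\Big(\frac{\log\log n}{\log n}\Big)^{1/2},$$
and put
$$\Theta=n^\alpha=(\log n)^{1/\alpha}=\exp\sqrt{\log n\,\log\log n}.$$
Fix an admissible pair and sample from $g_n$. We write $a\lesssim a'$ if $a\le(\log n)^Ca'$ for large $n$. Factors depending on $(\psi,R)$ are eventually smaller than $\log n$, so all exponents below depend only on $d$.

**Step 1: Local geometry.** With probability tending to one, the following statements hold.

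- **(E1)** For all $x\in Q_{R+1}$, the open ball $B(x,h(x)/10)$ contains a feature point, and the closed ball $B(x,h(x)/2)$ contains at most $CA$ feature points.
- **(E2)** All feature points have norm at most $\log n$, and $\lesssim1$ of them lie outside $Q_R$.

For (E1), consider the balls of radii $h(x')/20$ and $2h(x')/3$ around the points $x'\in n^{-1}\mathbb Z^d\cap Q_{R+1}$. By (8), their expected counts lie between $cA$ and $CA$. Chernoff's bound gives failure probability $e^{-cA}$ for each of these $O(n^d)$ balls. This suffices because $1/n=o(\min h)$. Statement (E2) follows from (9) and $g_n\le2\varphi$. We assume both statements from now on.

Call a simplex *inner* if it meets $Q_R$, and *outer* otherwise. A simplex containing $u\in Q_R$ has circumradius less than $h(u)/8$. Otherwise its circumball would contain an empty ball of radius $h(u)/8$ whose center $x$ is within $h(u)/8$ of $u$. This contradicts (E1), since $h(x)/10\le9h(u)/80$. The same argument with a half-space shows that $Q_R\subset\mathcal H(\mathbb X)$. By (E2), there are $\lesssim1$ outer simplices, each of diameter at most $2\log n$.

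We record three consequences.

- **(F1)** For $y\in\mathcal S$, we have $\operatorname{diam}\mathcal S\lesssim h(y)$. If $\mathcal S$ is inner, then $\operatorname{diam}\mathcal S\le h(y)/3$.
- **(F2)** Each feature point is a vertex of $\lesssim1$ simplices. A polygonal path $\gamma\subset Q_R$ meets $\lesssim1+\int_\gamma ds/h$ simplices.
- **(F3)** For $t>0$ and $K\ge1$, a ball of radius $Kt$ contains $\lesssim K^d$ feature points at which $h\ge t$.

For (F1), an inner simplex containing $u\in Q_R$ has diameter at most $h(u)/4$, and on it $h\ge3h(u)/4$. On an outer simplex, $h\ge J^{-4}$.

For (F2), an inner simplex with vertex $x$ lies in $B(x,h(x)/2)$, and $x\in Q_{R+1}$. For $x\in Q_R$, any simplex meeting $Q_R\cap B(x,h(x)/5)$ also lies in $B(x,h(x)/2)$. By (E1), such a ball contains at most $(CA)^{d+1}$ simplices. The path is covered by at most $1+6\int_\gamma ds/h$ balls $B(x,h(x)/5)$ with $x\in\gamma$.

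For (F3), cover the ball by $CK^d$ cubes of diameter $t/2$. A cube containing a point $x\in Q_R$ with $h(x)\ge t$ lies in $B(x,h(x)/2)$. Apply (E1) to these cubes and (E2) to the points outside $Q_R$.

**Step 2: Topological distance to the origin.** Put $\tau=\bar\delta^{-\alpha}$, so that
$$1\le\tau\le\Theta,\qquad h=\tau^{-1-1/\alpha}.$$
Let $\eta(\mathcal S)$ be three plus the topological distance from $\mathcal S$ to $\mathcal S(0)$. We claim that
$$\tau(y)\le\eta(\mathcal S)\lesssim\tau(y)\qquad\text{for all }y\in\mathcal S.\tag{14}$$

On a simplex containing $u\in Q_R$, the oscillation of $\tau$ is at most
$$\alpha\{3\bar\delta(u)/4\}^{-1-\alpha}\,h(u)/4\le1.$$
On an outer simplex, $\tau$ is constant. Since $\tau(0)=\kappa^{-\alpha}\le2$, summing along a shortest chain proves the first inequality.

For the second inequality, let $\mathcal S$ contain $u\in Q_R$. Along $\gamma_u$ we have $\delta\ge\delta(u)$, while $b$ varies by a bounded factor. Thus $\tau\lesssim\tau(u)$ on this path, and Lemma 1 gives
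$$\int_{\gamma_u}\frac{ds}h\le\int_{\gamma_u}\frac{\tau\,ds}\delta\lesssim\tau(u).$$
The connectivity property and (F2) yield $\eta(\mathcal S)\lesssim\tau(u)\le2\tau(y)$. From an outer simplex, a chain of $\lesssim1$ outer simplices leads to an inner simplex. The latter contains a point outside $Q_R$, where $\tau\le2$. Hence $\eta\lesssim1$ for outer simplices, which completes the proof of (14).

All topological distances are therefore at most $\Theta^2$, and it suffices to consider $L\le\Theta^2$.

**Step 3: The size of a crystal.** Fix $z\in Q_R$ and $L\le\Theta^2$, and put
$$N=\#\mathbb V_{z,L},\qquad \sigma=L-\eta\{\mathcal S(z)\}.$$
By the triangle inequality, the crystal contains every simplex with $\eta\le\sigma$. We show in the other direction that
$$N\le\Theta^{C_1}\max(1,\sigma)^{d/\alpha}\tag{15}$$
for a constant $C_1$.

Let $x$ be a vertex of $\mathcal S\in\mathcal N_L(z)$. On a shortest chain from $\mathcal S(z)$ to $\mathcal S$, let $\mathcal S'$ minimize $\eta$. Since $\eta$ changes by at most one per step,
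$$L\ge\eta\{\mathcal S(z)\}+\eta(\mathcal S)-2\eta(\mathcal S'),\qquad\text{that is,}\qquad\eta(\mathcal S)\le\sigma+2\eta(\mathcal S').$$

Suppose first that $\eta(\mathcal S)\le2\sigma$. Then $h(x)\ge(2\sigma)^{-1-1/\alpha}$ by (14). By (E2) and (F3), the number of such vertices is $\lesssim(2\sigma)^{d+d/\alpha}$. Since $\sigma\le\Theta^2$, it is at most $\Theta^C\sigma^{d/\alpha}$.

Suppose instead that $\eta(\mathcal S)>2\sigma$. Then $\eta(\mathcal S)\le4\eta(\mathcal S')$. By (14), each point $y$ of the chain satisfies $\tau(x)\lesssim\tau(y)$, and so $h(y)\le\Theta^Ch(x)$. The chain has at most $\Theta^2+1$ members, so (F1) gives
$$\|x-z\|\le\Theta^Ch(x).$$
Apply (F3) to each of the $O(\log n)$ dyadic ranges of $h(x)$. There are at most $\Theta^C$ such vertices in total, and (15) follows.

**Step 4: A large crystal is spread out.** Call $z\in(-R,R)^d$ *regular* if it lies on the boundary of no dyadic cube and $|I\cap\Omega|\le|I|/2$ for every dyadic cube $I\ni z$ of side at most one. The maximal cubes violating this inequality have disjoint interiors and total volume at most $2|\Omega|$. By Lemma 1, (9) and $g_n\le2\varphi$, the target $Z$ is regular with probability tending to one.

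Let $z$ be regular and suppose that $N\ge\Theta^{C_3}$. Let $j$ be the largest integer with
$$2^{jd}\le N\Theta^{-C_2}.$$
We will choose $C_2$ first and then $C_3>C_2$. In particular, $0\le j\le J$. If $C_2$ is large enough, two facts hold.

First, $b\le\kappa2^{-j}$ on $Q_R$. Indeed, $b\le\Theta^Cn^{-1/d}$, while $2^{-j}\ge\Theta^{C_2/d}n^{-1/d}$.

Second, every simplex $\mathcal S$ containing a point at which $\bar\delta=\kappa2^{-j}$ belongs to the crystal. Indeed, (14) and (15) give
$$\eta(\mathcal S)^{d/\alpha}\le\Theta^C2^{jd}\le N\Theta^{-C_1}\le\max(1,\sigma)^{d/\alpha}.$$
As $\eta\ge3$, this forces $\eta(\mathcal S)\le\sigma$.

Let $I\ni z$ be a dyadic cube of side $t\le1$ with $t2^j\ge C_4$, where $C_4$ is a large constant. Divide $I$ into $(t2^j)^d$ closed cells of side $2^{-j}$. At least half of the cells contain a point outside $\Omega$, and at such a point $\bar\delta\le\kappa2^{-j}$. At every corner of a cell, $\bar\delta\ge\kappa2^{-j}$. By continuity, at least half of the cells contain a point with $\bar\delta=\kappa2^{-j}$. By (F1), each of these cells has a vertex of the crystal within distance $2^{-j}$. A given vertex serves at most $C$ cells.

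For a polynomial, let $\|\cdot\|$ denote the Euclidean norm of its coefficients. Let $q$ be a nonzero affine function, and put $q_I=\max_I|q|$. Then
$$\|\nabla q\|\le Cq_I/t,\qquad\|q\|\le CRq_I/t.$$
For a small constant $c_1$, the set
$$\{x\in I:|q(x)|\le2c_1q_I\ \text{ or }\ \|x-z\|\le2c_1t\}$$
has volume at most $|I|/4$. To see this, note that either $|q|\ge q_I/2$ throughout $I$, or the first condition defines a slab of width at most $Cc_1t$.

Thus at least a quarter of the cells have both a nearby vertex and a point outside this set. If $C_4$ is large enough, that vertex $x$ satisfies $|q(x)|\ge c_1q_I$ and $c_1t\le\|x-z\|\le2\sqrt d\,t$. Consequently,
$$\sum_{x\in\mathbb V_{z,L}:\ \|x-z\|\le2\sqrt d\,t}q(x)^2\|x-z\|^2\ \ge\ c(t2^j)^dt^2q_I^2\ \ge\ \Theta^{-C}Nt^{d+4}\|q\|^2.\tag{16}$$
The exponent $C$ in (16) does not depend on $C_3$.

Taking $t=1$ and $q=1$ shows that $m\ge\Theta^{-C}$ in (2). Next let $t$ be the largest power of two not exceeding $\min(1,\sqrt m)$, so that $t\ge\Theta^{-C}$. Fix $C_3$ so large that $t2^j\ge C_4$ in both applications. For the second choice of $t$, every vertex in (16) has weight at least $e^{-4d}$. Taking $q=p$ from (3), we obtain
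$$\sum_iw_ip(x_i)^2\|x_i-z\|^2\ge\Theta^{-C}N\|p\|^2.\tag{17}$$

**Step 5: Bias and variance.** On polynomials of degree at most three, consider the linear functional
$$\mathcal B_L(\mu)=\sum_i\ell_i\mu(x_i)-\mu(z).$$
Let $z$ be regular and $N\ge\Theta^{C_3}$. The cubic $\mu_*(x)=p(x)\|x-z\|^2$ vanishes at $z$ and satisfies $\|\mu_*\|\lesssim\|p\|$. By (3), $\mathcal B_L(\mu_*)$ is the left side of (17). Furthermore, (4), (F2) and (E2) give
$$1=\sum_iw_ip(x_i)\lesssim N\|p\|.$$
Hence $\mathcal B_L(\mu_*)\ge\Theta^{-C}\|\mu_*\|$, so the functional has norm $\|\mathcal B_L\|\ge\Theta^{-C}$.

If $N<\Theta^{C_3}$, then $\sum_i\ell_i^2\ge\Theta^{-C_3}$ by (4). Thus, for a constant $C_5$, every regular $z$ and every $L$,
$$\|\mathcal B_L\|^2+\sum_i\ell_i^2\ge\Theta^{-2C_5}.\tag{18}$$

Now give $\mu$ independent standard normal coefficients, independent of the features, the target and the errors. Given $(\mathbb X,Z)$, the error $\hat\mu_L(Z)-\mu(Z)$ is centered normal, and its variance is the left side of (18). Define
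$$U_n=P\Big\{\min_{L\ge0}|\hat\mu_L(Z)-\mu(Z)|<\Theta^{-C_5-3}\ \Big|\ \mathbb X,Z\Big\}.$$
This function of $(\mathbb X,Z)$ does not depend on the admissible pair. If (E1) and (E2) hold and $Z$ is regular, a union bound over $L\le\Theta^2$ gives
$$U_n\le(\Theta^2+1)\Theta^{-3}.$$
Therefore $E_{g_n}U_n\to0$ for every admissible pair.

Lemma 2 provides $f\in\mathcal F$, arbitrarily close to $\varphi$ in $L^1$, and a subsequence with $\sum_kE_fU_{n_k}<\infty$. By Fubini's theorem, for almost every coefficient vector of $\mu$, the probabilities
$$P_f\Big\{\min_{L\ge0}|\hat\mu_L(Z)-\mu(Z)|<\Theta^{-C_5-3}\Big\}$$
are summable along this subsequence. In particular they tend to zero, which proves the theorem. ∎
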